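# Shortening the Correctness Proof of Minimax LPA*

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Likhachev and Koenig about Minimax LPA*. For finite state spaces, positive action costs and consistent heuristics, the theorem says that each search expands every state at most twice and yields a plan with minimal worst-case cost. We derive both claims from one lemma about a single snapshot of the search, without tracking how the keys evolve.

## 1 Introduction

Likhachev and Koenig developed Minimax LPA*, an incremental heuristic search algorithm for nondeterministic domains, and used it to speed up the parti-game algorithm [1]. Their paper states its correctness theorem and defers the proofs to a technical report [2]. The algorithm builds on DynamicSWSF-FP [3] and LPA* [4]. The usual analysis of LPA* follows the search over time: the keys of the expanded states never decrease, certain locally consistent states therefore stay locally consistent, and their values are therefore correct at the end.

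In this paper, we prove the theorem by looking at one moment of the search. Each state has three values: its g-value, its rhs-value and its true minimax goal distance. Among the states whose three values do not all agree, we consider one that comes first when each is ranked by the key of its smallest value. One inequality shows that this state is at the top of the priority queue, up to ties, and that its rhs-value is correct unless its g-value is too small. This fact bounds the number of expansions and also justifies the termination condition. The argument combines ideas of Ramalingam and Reps [3] with the minimal-counterexample proof of Dijkstra's algorithm [5] and the fixed-point theory of ultrametric spaces [6, 7]. We discuss these sources in Section 5, but the proof uses no result from them or from [1, 2].

## 2 Minimax LPA*

We first describe the setting and the algorithm of [1]. Numbers in curly braces are the line numbers used there.

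### 2.1 Notation

The set $S$ of states is finite and contains the goal $s_{goal}$ and the state $s_{current}$ of the agent. An action $a\in A(s)$ has a non-empty set $Succ(s,a)\subseteq S$ of outcomes, and outcome $t$ costs $c(s,a,t)\in(0,\infty]$. $Pred(t)$ consists of the states that have an action with outcome $t$. For a function $f:S\to[0,\infty]$, define

$$Tf(s_{goal})=0,\qquad Tf(s)=\min_{a\in A(s)}\ \max_{t\in Succ(s,a)}\big(c(s,a,t)+f(t)\big)\quad\text{for } s\neq s_{goal}.$$

As the algorithm itself requires, these minima are attained (for example, because $A(s)$ is finite). An empty minimum is $\infty$. The minimax goal distance $gd$ is defined as the solution of $gd=T\,gd$. Section 5 confirms that there is exactly one.

### 2.2 Heuristics and Variables

We write $h(s)$ for the non-negative heuristic $h(s_{current},s)$. The consistency condition of [1] gives $h(t)\le h(s)+c(s,a,t)$ whenever $t\in Succ(s,a)$. For a state $s$ and a value $x\in[0,\infty]$, let

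$$\langle s,x\rangle=[\,x+h(s);\ x\,].$$

Pairs are compared lexicographically, so $\langle s,x\rangle$ increases with $x$. Moreover, for $t\in Succ(s,a)$,

$$c(s,a,t)+y\le x<\infty\quad\Longrightarrow\quad y<x\ \text{ and }\ \langle t,y\rangle<\langle s,x\rangle. \tag{1}$$

Indeed, $y<x$ because costs are positive, and $y+h(t)\le y+c(s,a,t)+h(s)\le x+h(s)$. This is all that we need to know about the heuristics.

The algorithm stores two values $g(s),rhs(s)\in[0,\infty]$ for each state. The state is *locally consistent* if $g(s)=rhs(s)$, *overconsistent* if $g(s)>rhs(s)$, and *underconsistent* if $g(s)<rhs(s)$. Its *key* is

$$k(s)=\langle s,\min(g(s),rhs(s))\rangle.$$

Let $K$ be the smallest key of a locally inconsistent state, or $[\infty;\infty]$ if there is none.

### 2.3 Algorithm

Figure 1 shows the search routines. U.Pop() removes and returns a state of smallest priority from the priority queue $U$, with arbitrary tie-breaking. U.TopKey() is that priority, or $[\infty;\infty]$ if $U$ is empty. One pass through {10-16} *expands* $u$.

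```
procedure Initialize()
{02-05} set all g-values and rhs-values to ∞, except rhs(s_goal) = 0;
        let U contain only s_goal, with priority k(s_goal);

procedure UpdateState(u)
{06} if (u ≠ s_goal) rhs(u) = Tg(u);
{07} if (u ∈ U) remove u from U;
{08} if (g(u) ≠ rhs(u)) insert u into U with priority k(u);

procedure ComputePlan()
{09} while (U.TopKey() < k(s_current) OR rhs(s_current) ≠ g(s_current))
{10}    u = U.Pop();
{11}    if (g(u) > rhs(u))
{12}       g(u) = rhs(u);
{13}       for all s ∈ Pred(u) UpdateState(s);
{14}    else
{15}       g(u) = ∞;
{16}       for all s ∈ Pred(u) ∪ {u} UpdateState(s);
```

Figure 1: The search routines of Minimax LPA* [1]

Both main programs of [1], the general one and the one for the parti-game algorithm, call Initialize() before the first search of a state space. Between searches, the agent can move and the costs or outcomes of actions can change. The programs call UpdateState($u$) after each change to an action of $u$, and they recompute all priorities before searching again. During a call of ComputePlan(), the domain and $s_{current}$ are fixed, and hence so are $T$, $gd$ and $h$.

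Three bookkeeping invariants hold whenever {09} is tested:

- $rhs=Tg$.
- $U$ contains exactly the locally inconsistent states.
- The priority of each state in $U$ is its key.

To verify them, note that Initialize() establishes them everywhere and that UpdateState($u$) restores them at $u$ without affecting other states. Changing $g(u)$ can break them only on $Pred(u)\cup\{u\}$. Lines {13} and {16} update all of these states, except that {13} skips $u$ if $u\notin Pred(u)$. In that case, $rhs(u)$ is still $Tg(u)$, it equals $g(u)$, and $u$ has left $U$, as required. Changing an action of $u$ affects only $u$, and moving the agent affects only the priorities. The main programs repair both.

Thus U.TopKey() $=K$ on {09}. If $U$ is empty, then the loop condition is false, so {10} is always well defined.

**Theorem 1 (Likhachev and Koenig [1])** *Under the assumptions of Sections 2.1 and 2.2, the following holds for every call of ComputePlan().*

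*(a) No state is expanded more than twice, and the call therefore terminates.*

*(b) After the call, let the agent start in $s_{current}$ and execute, in each state $s\ne s_{goal}$ that it visits, any action $a$ that minimizes $\max_{t\in Succ(s,a)}(c(s,a,t)+g(t))$. Then its total cost is at most $gd(s_{current})$, whichever outcomes occur. If $gd(s_{current})$ is finite, it reaches $s_{goal}$.*

## 3 States with Small Keys

The following lemma does not mention the algorithm. It holds for arbitrary g-values, regardless of how they were produced.

**Lemma 1** *Let $g:S\to[0,\infty]$ and $rhs=Tg$. Then every state $s$ with $k(s)\le K$ satisfies*

$$\text{(A)}\ \ rhs(s)=gd(s)\qquad\text{or}\qquad\text{(B)}\ \ g(s)<\min(rhs(s),gd(s)).$$

**Proof.** Let $D$ be the set of states $s$ for which $g(s)$, $rhs(s)$ and $gd(s)$ are not all equal. States outside $D$ satisfy (A), so we can assume that $D$ is non-empty. Let

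$$\ell(s)=\langle s,\min(g(s),rhs(s),gd(s))\rangle\le k(s).$$

*Step 1: Every state $s$ that minimizes $\ell$ over $D$ satisfies (A) or (B).* Otherwise, $rhs(s)\neq gd(s)$, and the smaller of these two values, say $x$, is the smallest of all three. Since $rhs=Tg$ and $gd=T\,gd$, we can name the functions $g$ and $gd$ as $f$ and $f'$, in some order, so that $x=Tf(s)<Tf'(s)$. In particular, $x$ is finite and $s\ne s_{goal}$. Choose an action $a$ that attains the minimum in $Tf(s)$, and then an outcome $t$ of $a$ that maximizes $c(s,a,t)+f'(t)$. Then

$$c(s,a,t)+f(t)\ \le\ x\ <\ Tf'(s)\ \le\ c(s,a,t)+f'(t).$$

Hence $f(t)\neq f'(t)$, so $t\in D$. But (1) gives $\ell(t)\le\langle t,f(t)\rangle<\langle s,x\rangle=\ell(s)$, a contradiction.

*Step 2: Every state $s\in D$ with $k(s)\le K$ minimizes $\ell$ over $D$.* Let $m$ be a minimizer. By Step 1, either $rhs(m)=gd(m)\ne g(m)$, or $g(m)$ is smaller than the other two values. In both cases, $m$ is locally inconsistent and $k(m)=\ell(m)$. Therefore $\ell(s)\le k(s)\le K\le k(m)=\ell(m)$.

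The two steps together prove the lemma. ∎

## 4 Using the Lemma to Prove Theorem 1

**Proof of (a).** Let $u$ be about to be expanded. Then $k(u)=K$ and $g(u)\ne rhs(u)$, so Lemma 1 applies, and each of (A) and (B) implies $g(u)\neq gd(u)$. Since $g(u)$ changes only when $u$ is expanded, a state whose g-value is correct is not expanded in the rest of the call.

If $u$ is overconsistent, then (B) fails. Hence (A) holds, {12} sets $g(u)=gd(u)$, and this expansion of $u$ is its last. If $u$ is underconsistent, then {15} sets $g(u)=\infty$, so $u$ is overconsistent at its next expansion, if there is one. Thus $u$ is expanded at most twice, and the call terminates because $S$ is finite. ∎

**Proof of (b).** On termination, $s_{current}$ is locally consistent and $k(s_{current})\le K$. Local consistency excludes (B), so Lemma 1 gives $g(s_{current})=gd(s_{current})$. If this value is infinite, there is nothing to prove.

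Otherwise, we show that every visited state is locally consistent and has a finite g-value and a key of at most $K$. This is true of $s_{current}$. Suppose that it is true of $s\neq s_{goal}$. Then $s$ has an action, because $rhs(s)$ is finite. If the agent executes $a$ and arrives in $t$, then its choice of $a$ ensures that

$$c(s,a,t)+g(t)\le rhs(s)=g(s). \tag{2}$$

By (1), $g(t)<g(s)$ and $k(t)\le\langle t,g(t)\rangle<\langle s,g(s)\rangle=k(s)\le K$. A state with a key below $K$ is locally consistent, so the claim is true of $t$.

The g-values strictly decrease along the way, so no state repeats and the agent reaches $s_{goal}$. Summing (2) over its moves bounds its total cost by $g(s_{current})=gd(s_{current})$. ∎

## 5 Further Results and Earlier Proofs

The proof also yields the efficiency property announced in [1]: a state whose g-value is correct at the start of a call is not expanded during that call. In addition, a state whose g-value starts out too large is expanded at most once, because both (A) and (B) imply $g(u)<gd(u)$ for an underconsistent state $u$.

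Lemma 1 also shows that $gd$ is well defined. The operator $T$ is monotone on the complete lattice $[0,\infty]^S$, and every monotone self-map of a complete lattice has a fixed point [8]. The proof of the lemma works for any fixed point $gd$. If $g$ is also a fixed point, then $K=[\infty;\infty]$ and (B) never holds, so $g=rhs=gd$.

The closest earlier analysis is that of Ramalingam and Reps [3], whose algorithm uses no heuristics and runs until its queue is empty. They show that it changes only incorrect values, each at most twice, and that an overconsistent variable of smallest key receives its correct value. These facts are theirs, and our proof of (a) follows their outline. Step 1 is a form of the minimal-counterexample argument for Dijkstra's algorithm and Knuth's generalization of it [5]. Dijkstra-like algorithms that solve minimax problems from scratch are analyzed in [9, 10]. Step 2 reflects a principle about strict contractions of ultrametric spaces [6], namely that a point is exactly as far from its image as from the fixed point. Gurney uses this principle to study asynchronous iterations and routing [7]. Here the point is $g$, its image is $rhs$, the fixed point is $gd$, and the top key measures how close they are.

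Our contribution is to rank states by the smallest of all three values, which lets one extremal choice do the work of the whole analysis. It treats g-values that are too large and too small symmetrically, covers heuristics and nondeterminism in the same inequality, and applies to $s_{current}$ on early termination just as it applies to the popped state. The monotonicity of the keys and the persistence of local consistency, on which the analysis of LPA* rests [4], are never needed. Only the three bookkeeping invariants are carried from one iteration to the next. By comparison, a recent analysis of a related deterministic algorithm obtains its two-expansion bound through a chain of intermediate theorems [11].

We were unable to consult the report [2], and our accounts of [3–6] are from memory. The comparison above therefore concerns the structure of the published arguments and is not a line-by-line comparison with [2].

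## References

[1] M. Likhachev and S. Koenig. Speeding up the parti-game algorithm. In *Advances in Neural Information Processing Systems 15*, pages 1595–1602, 2002.

[2] M. Likhachev and S. Koenig. Speeding up reinforcement learning with incremental heuristic minimax search. Technical Report GIT-COGSCI-2002/5, Georgia Institute of Technology, 2002.

[3] G. Ramalingam and T. Reps. An incremental algorithm for a generalization of the shortest-path problem. *Journal of Algorithms*, 21:267–305, 1996.

[4] S. Koenig, M. Likhachev, and D. Furcy. Lifelong Planning A*. *Artificial Intelligence*, 155(1–2):93–146, 2004.

[5] D. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[6] S. Priess-Crampe and P. Ribenboim. Fixed points, combs and generalized power series. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 63:227–244, 1993.

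[7] A. Gurney. Asynchronous iterations in ultrametric spaces. arXiv:1701.07434, 2017.

[8] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2):285–309, 1955.

[9] D. Bertsekas. Robust shortest path planning and semicontractive dynamic programming. arXiv:1608.01670, 2016.

[10] T. Sanada, Y. Montacute, K. Phalakarn, and I. Hasuo. A coalgebraic Dijkstra algorithm. arXiv:2605.22149, 2026.

[11] L. Huang, J. Yu, J. Wang, and X. Jing. Asymptotically optimal lazy lifelong sampling-based algorithm for efficient motion planning in dynamic environments. arXiv:2409.06521, 2024.
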